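\documentclass[a4paper]{article}
\usepackage{geometry,amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ALPC}{\mathbf{ALPC}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Aw}{\mathscr{A}}
\newcommand{\ind}[1]{[\approx]_{#1}}
\newcommand{\tr}[1]{[\![#1]\!]}

\begin{document}
\title{A Short Completeness Proof for Awareness Logic with Partitions and Chains, with a Correction to Its Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Awareness Logic with Partitions and Chains describes what agents of limited awareness know about one another's knowledge. Kubono gave a Hilbert system $\ALPC$ for it and stated a completeness theorem. We show that this statement holds exactly when there are infinitely many atoms, no two distinct chains are comparable, and every agent ends some chain. With two further valid schemata, completeness holds for infinitely many atoms and all finite non-empty sets of agents and chains.

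Our proof of completeness has two lemmas and uses no outside result. It rests on the formulas $\chi$ for which $\chi\to\Box\chi$ is provable. These define the accessibility relations, let us treat all three kinds of box in one step, and supply the awareness sets. The same lemmas give a complete extension for finitely many atoms. They also show that the unchanged system is always complete for a wider class of models.
\end{abstract}

\section{Introduction}

Logics of awareness separate the implicit knowledge of an agent from the explicit knowledge that she is able to use \cite{FH}. In Kubono's \textit{Awareness Logic with Partitions and Chains} \cite{K}, awareness is indexed by chains of agents, so that one agent can have a view of another's awareness. Each chain $\theta$ has a set $\Aw_\theta$ of atoms, and two worlds are indistinguishable for $\theta$ when they agree on $\Aw_\theta$. Explicit knowledge is evaluated along the transitive closure of this relation composed with an accessibility relation.

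The main theorem of \cite{K}, Theorem 2 there, says that every valid formula is provable in the system $\ALPC$. The argument takes nine lemmas. It uses a closure with eleven clauses, maximal consistent sets, a base model, submodels of that model, and an analysis of paths. The purpose of this paper is to replace it with a short argument.

The statement needs a correction first. Let $a$ and $b$ be distinct agents. The chain $(a)$ is aware of at least as much as $(a,b)$, so
\[
\ind{(a,b)}p\to\ind{(a)}p
\]
is valid. We shall see that $\ALPC$ does not prove it. The gap is in Lemma 5 of \cite{K}, which checks that canonically related worlds agree on $\Aw_\theta$ but omits the converse. Thus the printed theorem cannot be proved in all cases. For any finite non-empty sets of agents and chains, we prove the following.
\begin{itemize}
\item With infinitely many atoms, the system $\ALPC^+$, which adds two valid schemata to $\ALPC$, is complete for the original language and models (Theorem \ref{main}).
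\item $\ALPC$ itself is complete iff there are infinitely many atoms, no two distinct chains are comparable, and every agent ends a chain (Theorem \ref{range}). In this case $\ALPC^+=\ALPC$, so Theorem \ref{main} contains the printed theorem wherever it is true.
\item For any set of atoms, $\ALPC$ is complete for a wider class of models (Theorem \ref{general}). With finitely many atoms, two more schemata make $\ALPC^+$ complete for the original models (Theorem \ref{finite}).
\end{itemize}

The idea is as follows. Call $\chi$ \textit{stable} for a box $\Box$ if $\chi\to\Box\chi$ is provable. In the proof system, $\Box\psi$ is the weakest stable formula that implies $\psi$. In a model, $\Box\psi$ denotes the largest set that is closed under the relation of $\Box$ and on which $\psi$ holds. We choose the relations so that the closed sets are the sets defined by stable formulas, and the two descriptions then coincide. The transitive closure needs no construction of its own: being closed under two relations corresponds to being stable for two boxes. This view of knowledge operators is classical \cite{Hal,Aum,MS,LM}.

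\paragraph*{Overview}
Section 2 recalls the language and the semantics. Section 3 presents the proof systems and proves the results, with the whole completeness proof in Section 3.2. Section 4 compares the proof with earlier ones and gives the sources of its ideas. Section 5 concludes.

\section{Awareness Logic with Partitions and Chains}

\subsection{Language}

Fix a countable set $\mathcal P$ of atoms, a finite set $\mathcal G$ of agents, and a finite set $\Theta$ of \textit{chains}, that is, non-empty finite sequences of agents. All three sets are non-empty. The preorder $\preceq$ on chains puts a chain below its extensions, and makes two chains equivalent if they differ by an immediate repetition of an agent. No particular property of $\preceq$ will be needed. We write $\ell(\theta)$ for the last member of $\theta$, and say that this agent \textit{ends} $\theta$.

With $p\in\mathcal P$, $i\in\mathcal G$ and $\theta\in\Theta$, formulas are given by
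\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid I_i\varphi\mid\ind\theta\varphi\mid C_\theta\varphi\mid A_\theta\varphi\mid E_\theta\varphi .
\]
As in \cite{K}, $A_\theta\varphi$ and $E_\theta\varphi$ may be formed only if $\theta\preceq\theta'$ for every $A_{\theta'}$ or $E_{\theta'}$ in $\varphi$. The operators $I_i$, $A_\theta$ and $E_\theta$ express implicit knowledge, awareness and explicit knowledge. We call $I_i$, $\ind\theta$ and $C_\theta$ \textit{boxes}; they may be applied to any formula. The set of atoms in $\varphi$ is $\At(\varphi)$, and $\pm\psi$ stands for one of $\psi$ and $\neg\psi$.

\subsection{Semantics}

We define truth for a broad class of structures, so that one truth lemma will serve for all our results.

\begin{df}
A \emph{structure} consists of a non-empty set $W$, equivalence relations $\sim_i$ $(i\in\mathcal G)$ and $\approx_\theta$ $(\theta\in\Theta)$ on $W$, a valuation $V:\mathcal P\to2^W$, and functions $\Aw_\theta:W\to2^{\mathcal P}$ $(\theta\in\Theta)$. It is a \emph{model} if:
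\begin{itemize}
\item[(M1)] each $\Aw_\theta$ is constant, and its value, also written $\Aw_\theta$, is non-empty;
\item[(M2)] $\theta'\preceq\theta$ implies $\Aw_\theta\subseteq\Aw_{\theta'}$;
\item[(M3)] $w\approx_\theta v$ iff $w$ and $v$ agree on every atom in $\Aw_\theta$.
\end{itemize}
\end{df}
\noindent
Models are exactly the epistemic models with awareness of \cite{K}. To each box $\Box$ we attach a reflexive and transitive relation $R_\Box$:
\[
R_{I_i}={\sim_i},\qquad R_{\ind\theta}={\approx_\theta},\qquad R_{C_\theta}=({\sim_{\ell(\theta)}}\circ{\approx_\theta})^+ .
\]
Here ${}^+$ is transitive closure, and the composition takes its $\approx_\theta$-step first.

\begin{df}
In a structure, the set $\tr\varphi$ of worlds where $\varphi$ is true is given by
\begin{gather*}
\tr p=V(p),\qquad \tr{\neg\varphi}=W\setminus\tr\varphi,\qquad \tr{\varphi\wedge\psi}=\tr\varphi\cap\tr\psi,\\
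\tr{\Box\varphi}=\{w\mid v\in\tr\varphi\text{ whenever }wR_\Box v\}\quad\text{for each box }\Box,\\
\tr{A_\theta\varphi}=\{w\mid\At(\varphi)\subseteq\Aw_\theta(w)\},\qquad \tr{E_\theta\varphi}=\tr{A_\theta\varphi}\cap\tr{C_\theta\varphi}.
\end{gather*}
A formula $\varphi$ is \emph{valid}, written $\vDash\varphi$, if it is true at every world of every model.
\end{df}

\section{Hilbert Systems $\ALPC$ and $\ALPC^+$}

Table 1 lists the axioms and rules of \cite{K} together with our two additions. Only well-formed instances are admitted. We write $E$ where \cite{K} sometimes writes $K$. We also display two side conditions that the table of \cite{K} leaves implicit and that its Lemmas 4 and 6 use: $\theta'\preceq\theta$ in AI, and $i=\ell(\theta)$ in MIX and IND.

\begin{table}[ht]
\centering
\caption{Axiom schemata and inference rules}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|}
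\hline
\multicolumn{2}{|c|}{Axiom schemata of $\ALPC$}\\\hline
TAUT & propositional tautologies\\
AN & $A_\theta\varphi\leftrightarrow A_\theta\neg\varphi$\\
ACN & $A_\theta(\varphi\wedge\psi)\leftrightarrow A_\theta\varphi\wedge A_\theta\psi$\\
AA, AL, A$[\approx]$, ACM, AK & $A_\theta\varphi\leftrightarrow A_\theta O\varphi$, for $O=A_{\theta'},I_i,\ind{\theta'},C_{\theta'},E_{\theta'}$\\
AN$[\approx]$ & $A_\theta p\wedge p\to\ind\theta p$\\
AI & $A_\theta\varphi\to A_{\theta'}\varphi$, for $\theta'\preceq\theta$\\
KA & $A_\theta\varphi\to\bigwedge_{\theta'\in\Theta}C_{\theta'}A_\theta\varphi$\\
NKA & $\neg A_\theta\varphi\to\bigwedge_{\theta'\in\Theta}C_{\theta'}\neg A_\theta\varphi$\\
K & $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$, for every box $\Box$\\
T & $\Box\varphi\to\varphi$, for $\Box=I_i,\ind\theta$\\
5 & $\neg\Box\varphi\to\Box\neg\Box\varphi$, for $\Box=I_i,\ind\theta$\\
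MIX & $C_\theta\varphi\to\varphi\wedge\ind\theta I_iC_\theta\varphi$, for $i=\ell(\theta)$\\
IND & $C_\theta(\varphi\to\ind\theta I_i\varphi)\to(\varphi\to C_\theta\varphi)$, for $i=\ell(\theta)$\\
KAC & $E_\theta\varphi\leftrightarrow A_\theta\varphi\wedge C_\theta\varphi$\\\hline
\multicolumn{2}{|c|}{Inference rules}\\\hline
MP & from $\varphi$ and $\varphi\to\psi$ infer $\psi$\\
Necessitation & from $\varphi$ infer $\Box\varphi$, for every box $\Box$\\\hline
\multicolumn{2}{|c|}{Additional schemata of $\ALPC^+$}\\\hline
MON & $\ind\theta\varphi\to\ind{\theta'}\varphi$, for $\theta'\preceq\theta$ with $\theta'\neq\theta$\\
GA & $A_\theta\varphi\to I_iA_\theta\varphi$, for $i$ ending no chain in $\Theta$\\\hline
\end{tabular}
\end{table}

\begin{df}
A \emph{theory} is a set $\Lambda$ of formulas that contains the axioms of $\ALPC$ and is closed under MP and necessitation. We write $\vdash_\Lambda\varphi$ for $\varphi\in\Lambda$. The least theory is $\ALPC$, and the least theory containing MON and GA is $\ALPC^+$. For these two we write $\vdash$ and $\vdash^+$.
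\end{df}

\subsection{Soundness}

The following wider class of models will be used in Section 3.3.

\begin{df}
A structure is a \emph{general model} if, for all chains $\theta,\theta'$ and worlds $w,v$:
\begin{itemize}
\item[(G1)] $wR_{C_{\theta'}}v$ implies $\Aw_\theta(w)=\Aw_\theta(v)$;
\item[(G2)] $\theta'\preceq\theta$ implies $\Aw_\theta(w)\subseteq\Aw_{\theta'}(w)$;
\item[(G3)] $w\approx_\theta v$ implies that $w$ and $v$ agree on every atom in $\Aw_\theta(w)$.
\end{itemize}
\end{df}

\begin{thm}\label{sound}
If $\vdash\varphi$, then $\varphi$ is true throughout every general model. If $\vdash^+\varphi$, then $\vDash\varphi$.
\end{thm}
\begin{proof}
Consider a general model. TAUT, K, KAC and the axioms from AN to AK are immediate from the truth definition. T and 5 hold for equivalence relations. MIX holds because $R_{C_\theta}$ is reflexive, is transitive, and contains ${\sim_{\ell(\theta)}}\circ{\approx_\theta}$. IND follows by induction on the number of steps of this composition. Condition (G1) gives KA and NKA, (G2) gives AI, and (G3) gives AN$[\approx]$. The rules preserve truth at all worlds.

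Every model is a general model, and satisfies GA by (M1). If $\theta'\preceq\theta$, then (M2) and (M3) give ${\approx_{\theta'}}\subseteq{\approx_\theta}$, so MON holds too.
\end{proof}

\subsection{Completeness}

Let $\Lambda$ be a theory. By K and necessitation, every box $\Box$ commutes with $\wedge$ and is \textit{monotone}: $\vdash_\Lambda\chi\to\psi$ implies $\vdash_\Lambda\Box\chi\to\Box\psi$. By T or MIX, we also have $\vdash_\Lambda\Box\psi\to\psi$. Hence deleting a box from a string of boxes in front of a formula yields a consequence of that formula.

\begin{df}
A formula $\chi$ is \emph{$\Box$-stable} in $\Lambda$ if $\vdash_\Lambda\chi\to\Box\chi$.
\end{df}
\noindent
Tautologies are stable by necessitation. By monotonicity, stability is preserved under provable equivalence.

\begin{lemma}\label{stable}
In any theory $\Lambda$, and for any box $\Box$:
\begin{itemize}
\item[(a)] a formula is $C_\theta$-stable iff it is both $\ind\theta$-stable and $I_{\ell(\theta)}$-stable;
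\item[(b)] the $\Box$-stable formulas are closed under $\wedge$ and $\neg$;
\item[(c)] $\Box\psi$ is $\Box$-stable, and every $\Box$-stable $\chi$ with $\vdash_\Lambda\chi\to\psi$ satisfies $\vdash_\Lambda\chi\to\Box\psi$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $i=\ell(\theta)$. All implications below are provable in $\Lambda$.
\begin{itemize}
\item For (a), if $\chi$ is stable for both boxes, then $\chi$ implies $\ind\theta\chi$, which implies $\ind\theta I_i\chi$. Necessitation and IND give $\chi\to C_\theta\chi$. Conversely, a $C_\theta$-stable $\chi$ implies $\ind\theta I_iC_\theta\chi$ by MIX. Deleting boxes, we see that it implies $\ind\theta\chi$ and $I_i\chi$.
\item For (b), closure under $\wedge$ holds because $\Box$ commutes with $\wedge$. Let $\Box$ be a box with axiom 5, and let $\chi$ be $\Box$-stable. Then $\neg\chi$ is equivalent to $\neg\Box\chi$, which is stable by 5. Closure under $\neg$ for $C_\theta$ now follows from (a).
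\item For (c), if $\Box$ has axiom 5, then $\neg\Box\psi$ is stable, and so is $\Box\psi$ by (b). Deleting one box in MIX shows that $C_\theta\psi$ is $\ind\theta$-stable and $I_i$-stable, so it is $C_\theta$-stable by (a). Finally, a stable $\chi$ implies $\Box\chi$, which implies $\Box\psi$ if $\chi$ implies $\psi$.\qedhere
\end{itemize}
\end{proof}

Next we define the worlds. Fix a formula $\varphi\notin\Lambda$.

\begin{df}
Let $\Phi$ be the finite set consisting of the subformulas of $\varphi$, the formulas $A_\theta\psi$ and $C_\theta\psi$ for each subformula $E_\theta\psi$, and the formulas $A_\theta p$ for $\theta\in\Theta$ and $p\in\At(\varphi)$. Let $\mathcal B$ be the set of Boolean combinations of members of $\Phi$. Let $W$ be the finite set of conjunctions $w=\bigwedge_{\psi\in\Phi}\pm\psi$ such that $\nvdash_\Lambda\neg w$. For $\chi\in\mathcal B$, put
\[
|\chi|=\{w\in W\mid{}\vdash_\Lambda w\to\chi\}.
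\]
\end{df}
\noindent
By propositional logic, $\vdash_\Lambda\bigvee W$, and each $w\in W$ provably implies exactly one of $\chi$ and $\neg\chi$ for each $\chi\in\mathcal B$. Hence, for $\chi,\psi\in\mathcal B$,
\begin{equation}\label{bool}
|\neg\chi|=W\setminus|\chi|,\qquad|\chi\wedge\psi|=|\chi|\cap|\psi|,\qquad|\chi|\subseteq|\psi|\ \text{ iff }\ \vdash_\Lambda\chi\to\psi .
\end{equation}
Also $|\varphi|\neq W$, since $\varphi\notin\Lambda$. In particular $W$ is non-empty.

\begin{df}
For each box $\Box$, let $\mathcal S_\Box=\{\,|\chi| : \chi\in\mathcal B\text{ is $\Box$-stable in }\Lambda\}$. Write $w\equiv_\Box v$ if $w$ and $v$ lie in the same members of $\mathcal S_\Box$. A structure on $W$ \emph{fits} $(\Lambda,\varphi)$ if, for all $i$ and $\theta$:
\begin{itemize}
\item $\sim_i$ is $\equiv_{I_i}$, and $\approx_\theta$ is $\equiv_{\ind\theta}$;
\item $\tr p=|p|$ and $\tr{A_\theta p}=|A_\theta p|$ for every $p\in\At(\varphi)$.
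\end{itemize}
\end{df}

We now prove the truth lemma. A set $X$ is \textit{$R$-closed} if $w\in X$ and $wRv$ imply $v\in X$.

\begin{lemma}\label{truth}
In a structure that fits $(\Lambda,\varphi)$:
\begin{itemize}
\item[(a)] for every box $\Box$, the $R_\Box$-closed sets are exactly the members of $\mathcal S_\Box$;
\item[(b)] $\tr\psi=|\psi|$ for every subformula $\psi$ of $\varphi$. In particular, $\varphi$ is false at some world.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma \ref{stable}(b) and (\ref{bool}), $\mathcal S_\Box$ is a Boolean algebra of subsets of the finite set $W$. Each $\equiv_\Box$-class is the intersection of the members containing it, and so is itself a member. Thus the members are exactly the unions of $\equiv_\Box$-classes. This settles $I_i$ and $\ind\theta$.

Since $\approx_\theta$ and $\sim_{\ell(\theta)}$ are reflexive, a set is $R_{C_\theta}$-closed iff it is closed under both, that is, iff it lies in $\mathcal S_{\ind\theta}\cap\mathcal S_{I_{\ell(\theta)}}$. By (\ref{bool}), the stability of $\chi\in\mathcal B$ depends only on $|\chi|$. So this intersection is $\mathcal S_{C_\theta}$ by Lemma \ref{stable}(a).

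(b) We use induction on subformulas. Atoms are covered by the assumption, and Boolean connectives by (\ref{bool}).
\begin{itemize}
\item Let $\Box\psi\in\Phi$ and $\tr\psi=|\psi|$. As $R_\Box$ is reflexive and transitive, $\tr{\Box\psi}$ is the largest $R_\Box$-closed subset of $\tr\psi$. By $\vdash_\Lambda\Box\psi\to\psi$, Lemma \ref{stable}(c) and (\ref{bool}), $|\Box\psi|$ is the largest member of $\mathcal S_\Box$ contained in $|\psi|$. The two sets are equal by (a).
\item Let $A_\theta\psi\in\Phi$. The axioms from AN to AK give $\vdash A_\theta\psi\leftrightarrow\bigwedge_{p\in\At(\psi)}A_\theta p$ by induction on $\psi$. The instances used are well formed, since $A_\theta$ may be applied to every subformula of $\psi$. So $|A_\theta\psi|=\bigcap_{p\in\At(\psi)}|A_\theta p|=\tr{A_\theta\psi}$.
\item For $E_\theta\psi$, apply the previous two cases to $C_\theta\psi$ and $A_\theta\psi$, and use KAC.\qedhere
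\end{itemize}
\end{proof}

It remains to find a fitting structure that is a model. We make awareness constant by the choice of $\Lambda$, and obtain (M3) by naming the members of $\mathcal S_{\ind\theta}$ with unused atoms.

\begin{thm}\label{main}
Let $\mathcal P$ be infinite. For every formula $\varphi$, if $\vDash\varphi$, then $\vdash^+\varphi$.
\end{thm}
\begin{proof}
Suppose that $\nvdash^+\varphi$. The disjunction of all conjunctions
\[
\alpha=\bigwedge_{\theta\in\Theta,\ p\in\At(\varphi)}\pm A_\theta p
\]
is a tautology, so we can fix one with $\nvdash^+\alpha\to\varphi$. Put $\Lambda=\{\psi\mid{}\vdash^+\alpha\to\psi\}$. This set contains $\ALPC^+$, omits $\varphi$, and is closed under MP. In $\ALPC^+$, each $A_\theta p$ is stable for every box, by KA, Lemma \ref{stable}(a) and GA. Hence so is $\alpha$, by Lemma \ref{stable}(b). By Lemma \ref{stable}(c), $\Lambda$ is closed under necessitation, so it is a theory.

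Form $W$ and the families $\mathcal S_\Box$ for $(\Lambda,\varphi)$. Choose distinct atoms $q_X\notin\At(\varphi)$, one for each $X\subseteq W$. Let $V(p)=|p|$ for $p\in\At(\varphi)$, let $V(q_X)=X$, and make all other atoms false everywhere. Let $\sim_i$ be $\equiv_{I_i}$, let $\approx_\theta$ be $\equiv_{\ind\theta}$, and put, at every world,
\[
\Aw_\theta=\{p\in\At(\varphi)\mid{}\vdash_\Lambda A_\theta p\}\ \cup\ \{q_X\mid X\in\mathcal S_{\ind\theta}\}.
\]
For $p\in\At(\varphi)$, the theory $\Lambda$ contains $A_\theta p$ or its negation. Accordingly, $\tr{A_\theta p}$ and $|A_\theta p|$ are both $W$ or both empty. So the structure fits $(\Lambda,\varphi)$. It is also a model:
\begin{itemize}
\item For (M1), we have $q_W\in\Aw_\theta$.
\item For (M2), let $\theta'\preceq\theta$. By AI, $\vdash_\Lambda A_\theta p$ implies $\vdash_\Lambda A_{\theta'}p$. By MON, $\mathcal S_{\ind\theta}\subseteq\mathcal S_{\ind{\theta'}}$.
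\item For (M3), AN$[\approx]$ shows that $p$ is $\ind\theta$-stable whenever $\vdash_\Lambda A_\theta p$. Hence $\{V(r)\mid r\in\Aw_\theta\}=\mathcal S_{\ind\theta}$, and agreement on $\Aw_\theta$ is precisely $\equiv_{\ind\theta}$.
\end{itemize}
By Lemma \ref{truth}, this finite model refutes $\varphi$.
\end{proof}

\subsection{The Scope of the Original System}

The completeness proof is finished. We now show that the added schemata and the assumption on $\mathcal P$ matter only in cases where the printed theorem is false.

\begin{thm}\label{range}
$\ALPC$ proves every valid formula iff all of the following hold:
\begin{itemize}
\item[(i)] $\mathcal P$ is infinite;
\item[(ii)] there are no distinct $\theta,\theta'\in\Theta$ with $\theta'\preceq\theta$;
\item[(iii)] every agent ends a chain in $\Theta$.
\end{itemize}
\end{thm}
\begin{proof}
Under (ii) and (iii), MON and GA have no instances, so $\ALPC^+=\ALPC$. With (i), Theorem \ref{main} applies.

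For the converse, start from the structure on $\{w,v\}$ in which an atom $p$ is true only at $w$, all other atoms are false, all relations are the identity, and all awareness sets are empty.
\begin{itemize}
\item If (i) fails, then $\bigvee_{r\in\mathcal P}A_\theta r$ is a formula, valid by (M1). It is false at $w$.
\item If (ii) fails for $\theta'\preceq\theta$, make $\approx_{\theta'}$ the total relation. The valid formula $\ind\theta p\to\ind{\theta'}p$ is false at $w$.
\item If (iii) fails for $i$, make $\sim_i$ the total relation, and put $\Aw_\theta(w)=\{p\}$ for all $\theta$. The valid formula $A_\theta p\to I_iA_\theta p$ is false at $w$.
\end{itemize}
In the first two structures all awareness sets are empty. In the third, awareness does not depend on $\theta$, and all $\approx_\theta$ and $R_{C_\theta}$ are the identity. So each is a general model, and by Theorem \ref{sound} the formula it refutes is not provable in $\ALPC$.
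\end{proof}

Condition (ii) fails for the running example of \cite{K}, whose chains include $(a)$ and $(a,b)$. To cover such cases without adding axioms, one can widen the semantics instead.

\begin{thm}\label{general}
For all $\mathcal P$, $\mathcal G$ and $\Theta$, if $\varphi$ is true throughout every general model, then $\vdash\varphi$.
\end{thm}
\begin{proof}
Suppose that $\nvdash\varphi$, and take $\Lambda=\ALPC$. Consider the fitting structure in which atoms outside $\At(\varphi)$ are false and $\Aw_\theta(w)=\{p\in\At(\varphi)\mid w\in|A_\theta p|\}$. By Lemma \ref{truth}(b), it refutes $\varphi$.

Condition (G1) follows from KA, NKA and Lemma \ref{truth}(a), and (G2) follows from AI. For (G3), $A_\theta p$ is $\ind\theta$-stable by KA and Lemma \ref{stable}(a), and then so is $A_\theta p\wedge p$ by AN$[\approx]$. Let $w\approx_\theta v$ and $p\in\Aw_\theta(w)$. Both worlds lie in $|A_\theta p|$, and both or neither lie in $|A_\theta p\wedge p|$. So they agree on $p$.
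\end{proof}

\subsection{Finitely Many Atoms}

If $\mathcal P$ is finite, unused atoms are not available, and axioms must do their work. Let $\ALPC^{\mathrm{fin}}$ be the least theory containing $\ALPC^+$ and the schemata
\begin{align*}
\text{NE}:&\quad\bigvee_{p\in\mathcal P}A_\theta p,\\
\text{AG}:&\quad\Big(\bigwedge_{p\in\mathcal P\setminus Q}\neg A_\theta p\Big)\to\Big(\pi(\delta\to\ind\theta\psi)\vee\rho(\delta\to\neg\ind\theta\psi)\Big).
\end{align*}
Here $\emptyset\neq Q\subseteq\mathcal P$, the formula $\delta$ is any conjunction $\bigwedge_{p\in Q}\pm p$, and $\pi,\rho$ are finite, possibly empty, strings of boxes. An empty conjunction is read as a tautology.

\begin{thm}\label{finite}
Let $\mathcal P$ be finite. Then $\vDash\varphi$ iff $\varphi\in\ALPC^{\mathrm{fin}}$.
\end{thm}
\begin{proof}
NE is valid by (M1). If the antecedent of AG holds in a model, then $\Aw_\theta\subseteq Q$. All $\delta$-worlds are then $\approx_\theta$-equivalent, so they agree on $\ind\theta\psi$. Hence AG is valid, and the system is sound.

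Let $\varphi\notin\ALPC^{\mathrm{fin}}$. By conjoining tautologies, we may assume that $\At(\varphi)=\mathcal P$. Extend $\ALPC^{\mathrm{fin}}\cup\{\neg\varphi\}$ to a maximal propositionally consistent set $\Gamma$, and put
\[
\Lambda=\{\psi\mid\pi\psi\in\Gamma\text{ for every string }\pi\text{ of boxes}\}.
\]
This set contains $\ALPC^{\mathrm{fin}}$ and omits $\varphi$. It is closed under MP by K, and under necessitation by definition. Since $A_\theta p$ and $\neg A_\theta p$ are stable for every box in $\ALPC^+$, whichever of them lies in $\Gamma$ also lies in $\Lambda$.

So we get a fitting structure with the constant awareness sets $\Aw_\theta=\{p\mid{}\vdash_\Lambda A_\theta p\}$. By Lemma \ref{truth}, it refutes $\varphi$. NE gives (M1), and AI gives (M2). By AN$[\approx]$, the atoms in $\Aw_\theta$ are $\ind\theta$-stable, which gives (M3) from left to right.

For the other direction, let $w$ and $v$ agree on $Q=\Aw_\theta$, and take $\delta=\bigwedge_{p\in Q}\pm p$ with $w,v\in|\delta|$. Let $\chi\in\mathcal B$ be $\ind\theta$-stable. One of $\delta\to\ind\theta\chi$ and $\delta\to\neg\ind\theta\chi$ lies in $\Lambda$, for otherwise some instance of AG would have its antecedent in $\Gamma$ and both disjuncts outside $\Gamma$. Since $\vdash_\Lambda\chi\leftrightarrow\ind\theta\chi$, the set $|\delta|$ is contained in $|\chi|$ or disjoint from it. Thus $w\equiv_{\ind\theta}v$.
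\end{proof}

\section{Related Work}

The closest earlier arguments are that of \cite{K} and its predecessor by Kubono, Racharak and Tojo \cite{KRT}. Both adapt the completeness proof for common knowledge in \cite{DHK}. Kubono and Tojo \cite{KT} later axiomatized a different logic, with world-dependent awareness and no chains. We know of no other completeness proof for the logic of \cite{K}, and of no earlier record of the failures in Theorem \ref{range}.

Several parts of the argument in \cite{K} have no counterpart in Section 3.2. Our relations are equivalences by definition, so no iterated boxes are added to $\Phi$. Lindenbaum's lemma is not used, and no successor world is constructed for a formula $\neg\Box\psi$. The lemmas on paths give way to the identity $\mathcal S_{C_\theta}=\mathcal S_{\ind\theta}\cap\mathcal S_{I_{\ell(\theta)}}$. The division of the base model gives way to the choice of one conjunction $\alpha$.

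There are also general methods for transitive closure. Kozen and Parikh \cite{KP} use consistent conjunctions as worlds, as we do. They work with the Fischer--Ladner closure, relate worlds by a consistency condition, and apply induction to a formula describing the reachable worlds. Kikot, Shapirovsky and Zolin \cite{KSZ} obtain general completeness theorems from definable filtrations of canonical models. Either route would still leave (M1)--(M3) to be arranged. In our proof the families $\mathcal S_\Box$ handle the transitive closure and also furnish the awareness sets.

The ideas that we combine are known. Halmos \cite{Hal} described an $\mathbf{S5}$ operator by its Boolean algebra of fixed points. Passing to the finite Boolean algebra generated by subformulas goes back to McKinsey \cite{McK}. Stable formulas are the syntactic form of the evident events that characterize common knowledge in the work of Aumann \cite{Aum} and of Monderer and Samet \cite{MS}. Lismont and Mongin \cite{LM} proved completeness theorems for a semantics based on such events. Van Benthem, van Eijck, Gattinger and Su \cite{BEGS} represent equivalence relations as agreement on fresh atoms for the purpose of symbolic model checking. We name every member of $\mathcal S_{\ind\theta}$, using the same names for all chains, which makes (M2) immediate.

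\section{Conclusion}

For infinitely many atoms, we derived the completeness of $\ALPC^+$ from one lemma on stable formulas and one truth lemma. This proves the theorem of \cite{K} in every case where it holds. The remaining cases are repaired by MON and GA, together with NE and AG when there are finitely many atoms. One direction for further work is the extension by common knowledge proposed in \cite{K}, where a group of agents would correspond to an intersection of several families $\mathcal S_\Box$.

\end{document}
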